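\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{lemma}{Lemma}

\title{One Avoidance Mode Suffices: Hybrid Obstacle Avoidance\\
for Control-Affine Systems with a Smooth Global Stabilizer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider a smooth control-affine system with a convex input set, an arbitrary known closed obstacle, and a smooth nominal feedback that asymptotically stabilizes a compact target and has no equilibrium outside it. The input may differ from the nominal one only in a prescribed open region. We prove that hysteresis switching between the nominal law and a single smooth avoidance law stabilizes the target safely from every state from which an open-loop input can reach it under these constraints. The controller can be chosen so that solutions from any prescribed compact set of such states jump at most four times, whatever the dimension, the dynamics and the obstacle. If two independent inputs act throughout the prescribed region, two jumps suffice from the nominal mode. Examples show that the bound four is optimal, and that neither the compact set nor the assumption on equilibria can be dropped.
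\end{abstract}

\section{Introduction}
Obstacle avoidance is often added to a system for which a stabilizing feedback has already been designed. One would like to keep that feedback away from the obstacles and still reach the target from every state where this is physically possible. A continuous modification cannot do so in general, because of the topology of basins of attraction \cite{wilson67,kr90}. Hybrid feedback is not subject to this obstruction \cite{smtt06,bkz18}.

Berkane, Bisoffi and Dimarogonas \cite{bbd19} solved the problem for a single integrator and one ball in $\R^n$. Their controller has a nominal mode and two avoidance modes, and it jumps at most three times. Later designs handle single integrators among ellipsoids \cite{bbd22}, convex bodies \cite{spt24} or planar non-convex obstacles \cite{spt23}, and unicycles among disks \cite{zbp26}. Each relies on particular dynamics and geometry, and stores an obstacle index or a hit point. Montgomery and Sanfelice \cite{ms} stabilize a point of any compact connected manifold with one bit. They switch between a gradient field and a ``breeze'' that blows the state off the unwanted critical points, and both fields are designed freely. For general asymptotically controllable systems one has the patchy feedbacks of Ancona and Bressan \cite{ab99}, extended to state constraints in \cite{priuli}, and their robust hybrid versions \cite{pgt07,gpt09}. There the logic variable records the current patch, so the bounds on modes and jumps grow with the number of patches. Smooth feedbacks that stabilize from almost every state are constructed in \cite{rifford}.

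We show that a fixed number of modes and of jumps, as in \cite{bbd19}, is available for all smooth control-affine systems with convex input sets and all closed obstacles. Suppose the smooth nominal stabilizer has no equilibrium outside the target, as is the case for any global stabilizer. Then \emph{one} smooth avoidance law solves the problem on the largest possible domain. From any prescribed compact part of that domain, the law is switched on \emph{at most twice}, and in general this cannot be improved. We know of no earlier bound on both modes and jumps that is independent of the system and of the obstacle. The result is an existence theorem for known obstacles. Unlike \cite{bbd19,spt24}, it gives neither closed formulas nor a sensor-based implementation.

The avoidance law is a smoothed patchy feedback. Smoothing spoils the trajectories that graze a patch or hit two patches at once. We choose the patches so that a nominal arc transverse to the feedback never consists entirely of spoiled points. The nominal law then plays the role of the breeze in \cite{ms}, and a single use of it protects against all later failures. Patches come from \cite{ab99}, and the choice is a dimension count of multijet type \cite{gg73}. The switching logic adapts the priority rules of \cite{pgt07,gpt09} and of throw-and-catch control \cite{st07} so that only the parity of the priority is stored. Controllability by two freely chosen vector fields goes back to \cite{ls75}.

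Section~\ref{s:pre} collects the tools and Section~\ref{s:prob} states the problem. The controller is built in Section~\ref{s:ctrl} and analyzed in Section~\ref{s:main}. Section~\ref{s:ex} gives applications and counterexamples. The lemmas are proved in the appendix.

\section{Preliminaries}\label{s:pre}
Smooth means $C^\infty$, and manifolds are second countable and without boundary. For a smooth vector field $Y$, we write $\varphi^Y_t$ for its local flow and $Yh$ for the derivative of a function $h$ along $Y$. The \emph{$Y$-trajectory} of $x$ is the maximal forward solution from $x$, including $x$ itself. A \emph{$Y$-arc} is a piece of positive duration of a nonconstant trajectory.

A point is \emph{steered} to a set $P$ by the list $(Y_1,\dots,Y_r)$ if following these fields in this order, each for some nonnegative time, leads into $P$. It is steered to $P$ by a family of fields if this holds for some finite list from the family. When $P$ is open, both properties are open conditions on the point. A \emph{bump} is a smooth nonnegative function with compact support.

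\begin{lemma}\label{l:bump}
Let $Y$ be a smooth vector field, $P$ an open set, and $C$ a compact set of points whose $Y$-trajectories meet $P$. There is a bump $g$ with $g>2$ on $C$ and $Yg>0$ on $\{g>0\}\setminus P$.
\end{lemma}

\begin{lemma}\label{l:chain}
Suppose that a family of smooth fields steers every point of a manifold to an open set $P$. There are fields $Y_k$ in the family and bumps $g_k$, $k\ge1$, such that the sets $\{g_k>2\}$ cover the manifold and
\[
Y_kg_k>0\quad\text{on}\quad\{g_k>0,\ g_l\le2\ \forall l<k\}\setminus P .
\]
\end{lemma}

\begin{lemma}\label{l:sard}
Let $E$ be a manifold of dimension $e$, let $\Theta$ be open in a finite-dimensional vector space, and let $\Sigma\subset E\times\Theta$. Suppose that, near each of its points, $\Sigma$ lies in the zero set of a smooth submersion into $\R^{e+1}$. Then the projection of $\Sigma$ to $\Theta$ has measure zero.
\end{lemma}

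Solutions of hybrid systems are understood as in \cite{gst12}. A point in both the flow set and the jump set may generate several solutions, and our statements apply to all of them.

\section{Problem Formulation}\label{s:prob}
On an $n$-dimensional manifold $M$, for instance $\R^n$, consider
\begin{equation}\label{e:sys}
\dot x=f(x)+G(x)u,\qquad u\in U,
\end{equation}
where $f$ and $G$ are smooth and $U\subset\R^{n_u}$ is convex. The obstacle is any closed set $\Ob\subset M$, the free space is $\W:=M\setminus\Ob$, and the target is a nonempty compact set $\A\subset\W$. A smooth nominal law $\kappa_0:M\to U$ is given, with closed-loop field $Z:=f+G\kappa_0$.

\begin{assumption}\label{a:1}
The set $\A$ is locally asymptotically stable for $Z$.
\end{assumption}

Let $\T$ be the set of points whose $Z$-trajectories stay in $\W$ and converge to $\A$. It is an open neighborhood of $\A$.

We are also given an open set $\N\subset M$, outside which the input must be nominal. It may be a thin neighborhood of $\Ob$ or all of $M$. A solution of \eqref{e:sys} on $[0,\infty)$ with a measurable, locally bounded input is \emph{feasible} if it stays in $\W$, converges to $\A$, and satisfies $u(t)=\kappa_0(x(t))$ whenever $x(t)$ is outside some compact subset of $\N$. That subset may depend on the solution. Define
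\[
\Omega:=\{x(0): x(\cdot)\text{ is feasible}\}.
\]
A feedback law $\kappa$ on an open subset of $M$ is \emph{admissible} if it is smooth, takes values in $U$, and equals $\kappa_0$ outside $\N$. We then also call $f+G\kappa$ admissible. Locally finite convex combinations of admissible fields with smooth weights are admissible.

\begin{lemma}\label{l:omega}
A point belongs to $\Omega$ if and only if admissible fields steer it to $\T$ within $\W$. Hence $\Omega$ is open, it contains $\T$, and the steering paths lie in $\Omega$.
\end{lemma}

Thus no controller that switches among admissible laws, finitely often in bounded time, can succeed from a point outside $\Omega$.

\begin{assumption}\label{a:2}
The field $Z$ has no zero in $\Omega\setminus\A$.
\end{assumption}

Both assumptions hold if $\kappa_0$ globally asymptotically stabilizes $\A$ when the obstacle is ignored. Following \cite{bbd19}, we ask for a controller such that:
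\begin{itemize}
\item[i)] solutions from $\Omega$ exist for all time and stay in $\Omega$, hence off the obstacle;
\item[ii)] $\A$ is asymptotically stable and attracts all of $\Omega$;
\item[iii)] the input lies in $U$ and equals $\kappa_0(x)$ outside $\N$.
\end{itemize}
When $\N$ ranges over the neighborhoods of $\Ob$, objective iii) is the semiglobal preservation property of \cite{bkz18,bbd19}.

\section{Proposed Hybrid Controller for Obstacle Avoidance}\label{s:ctrl}
The controller has a nominal mode $m=0$ and an avoidance mode $m=1$. The closed loop, on $\Omega\times\{0,1\}$, is
\begin{equation}\label{e:hs}
\begin{aligned}
\dot x&=f(x)+G(x)\kappa_m(x),& \dot m&=0,&\qquad& x\in\F_m,\\
x^+&=x,& m^+&=1-m,&& x\in\J_m .
\end{aligned}
\end{equation}
We must choose an admissible law $\kappa_1$ on $\Omega$ and the sets $\F_m,\J_m$. Throughout this section, Assumptions~\ref{a:1}--\ref{a:2} hold, a compact set $\Lc\subset\Omega$ is fixed, and sets and trajectories are taken in the manifold $\Omega$.

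The control can push the state off its nominal orbit in the open set
\[
\Rc:=\{x\in\Omega\cap\N: Z(x)\text{ and }f(x)+G(x)u\text{ are linearly independent for some }u\in U\}.
\]
The points that the nominal law brings neither there nor to $\T$ form the set
\[
\Sc:=\{x\in\Omega:\text{the $Z$-trajectory of $x$ does not meet }\Rc\cup\T\}.
\]
It is closed in $\Omega$ and forward invariant for $Z$. On $\Sc$ we have $Z\neq0$, and every admissible field is a multiple of $Z$. The first activation of the avoidance law serves to leave $\Sc$, and the second to reach $\T$.

\subsection{Patches in general position}
A \emph{patch system} is a sequence of admissible fields $Y_k$ and smooth functions $h_k$ on $\Omega$, $k\ge1$, such that:
\begin{itemize}
\item[(P1)] each \emph{patch} $P_k:=\{h_k\ge0\}$ is compact, and the sets $\{h_k>1\}$ cover $\Omega$;
\item[(P2)] $Y_kh_k>0$ on the compact set $\{h_k\ge0,\ h_l\le1\ \forall l<k\}\setminus\T$.
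\end{itemize}
Its \emph{cells} are the disjoint open sets $Q_k:=\{h_k>0,\ h_l<0\ \forall l<k\}$. A point is \emph{regular} if it lies in a cell.

The \emph{ideal trajectory} of $y\in Q_k$ starts by following $Y_k$. While it avoids $\T$ and the patches of lower index, $h_k$ increases at a rate bounded below, by (P2). So it stays in $P_k$, and it cannot avoid those sets forever. If it meets $\T$ before touching a lower patch, we stop it at a point of $\T\cap Q_k$ and call $y$ \emph{successful}. Otherwise its first \emph{leg} ends at the first point $p$ of $P_1\cup\dots\cup P_{k-1}$ that it reaches, and $p\notin\T$. There are three cases.
\begin{itemize}
\item \emph{Crossing:} exactly one $l<k$ has $h_l(p)=0$, and $Y_kh_l(p)>0$.
\item \emph{Failure of type $l$:} exactly one $l<k$ has $h_l(p)=0$, and $Y_kh_l(p)=0$.
\item \emph{Failure of type $(l,l')$:} $h_l(p)=h_{l'}(p)=0$, where $l<l'<k$ are the two least such indices.
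\end{itemize}
At a failure we stop. At a crossing, $Y_lh_l(p)>0$ by (P2), so the $Y_l$-trajectory of $p$ enters $Q_l$ at once, and we continue along it by the same rules. The indices of the visited cells decrease and form the \emph{itinerary}. Every ideal trajectory therefore succeeds or fails after finitely many legs.

\begin{lemma}\label{l:generic}
There is a patch system with the following properties.
\begin{itemize}
\item[(G1)] For each $k$, every $Z$-arc in $\Rc$ contains a point where $Y_k$ and $Z$ are linearly independent.
\item[(G2)] No $h_k$ vanishes identically on a $Z$-arc.
\item[(G3)] There are no $y\in\Omega$ and rational times $t_0,\dots,t_n$ such that the points $\varphi^Z_{t_i}(y)$ are regular, their ideal trajectories fail with the same itinerary and the same type, and their first legs end at $n+1$ distinct points.
\end{itemize}
\end{lemma}

We fix such a patch system. Its main property is the following.

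\begin{lemma}\label{l:kick}
The $Z$-trajectory of every point of $\Omega\setminus\Sc$ meets $\T$ or contains a successful point.
\end{lemma}

\subsection{The avoidance law}
Let $\sigma:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a sequence $\varepsilon=(\varepsilon_k)$ in $(0,1/2]$, set
\begin{equation}\label{e:X}
X^\varepsilon:=\sum_{k\ge1}\Big(\lambda_k\prod_{l<k}(1-\lambda_l)\Big)Y_k,\qquad \lambda_k:=\sigma(h_k/\varepsilon_k).
\end{equation}
By (P1), the sum is locally finite and the weights add up to one. Hence $X^\varepsilon$ is admissible. It shadows the ideal trajectories until they fail, and it takes the state out of $\Sc$ uniformly in $\varepsilon$.

\begin{lemma}\label{l:track}
Suppose that the ideal trajectory of $y$ reaches a regular point of an open set $V$, having visited the cells $Q_{k_0},\dots,Q_{k_r}$. There are $\eta>0$ and a neighborhood of $y$ that is steered to $V$ by $X^\varepsilon$ whenever $\varepsilon_{k_0},\dots,\varepsilon_{k_r}<\eta$.
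\end{lemma}

\begin{lemma}\label{l:exit}
For each compact $K\subset\Omega$ there is a compact $K'\subset\Omega\setminus\Sc$ such that, for every $\varepsilon$, the field $X^\varepsilon$ steers every point of $K$ to $K'$.
\end{lemma}

Lemmas~\ref{l:kick}--\ref{l:exit} combine into the central step of the construction.

\begin{lemma}\label{l:three}
There is $\varepsilon$ such that $X:=X^\varepsilon$ has these properties. Every point of $\Omega$ is steered to $\T$ by the family $\{Z,X\}$. Every point of $\Lc$ is steered to $\T$ by the list $(X,Z,X)$, and by the list $(Z,X)$ if $\Sc=\emptyset$.
\end{lemma}

We take for $\kappa_1$ an admissible law with $f+G\kappa_1=X$.

\subsection{Flow and jump sets}
It remains to generate the switching times from the state and one bit. Write $X_k:=Z$ for even $k$ and $X_k:=X$ for odd $k$. Set $d:=2$ if $\Sc=\emptyset$ and $d:=3$ otherwise.

\begin{lemma}\label{l:beta}
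There are bumps $\beta_k$ on $\Omega$, $k\ge0$, such that:
\begin{itemize}
\item[(H1)] the sets $\{\beta_k>2\}$ cover $\Omega$, $\A\subset\{\beta_0>2\}$, and $\Lc\subset\{\beta_d>2\}$;
\item[(H2)] $X_k\beta_k>0$ on $\{\beta_k>0,\ \beta_l\le2\ \forall l<k\}$, for each $k\ge1$;
\item[(H3)] $\beta_0$ is supported in $\T$, and $Z\beta_0>0$ on $\{\beta_0=1\}$.
\end{itemize}
\end{lemma}

With $k\equiv m$ denoting equal parity, define
\begin{equation}\label{e:sets}
\begin{aligned}
\F_m&:=\bigcup_{k\equiv m}E_k,\qquad E_k:=\{\beta_k\ge1,\ \beta_l\le2\ \forall l<k\},\\
\J_m&:=\Omega\setminus\bigcup_{k\equiv m}\{\beta_k>1,\ \beta_l<2\ \forall l<k\}.
\end{aligned}
\end{equation}
The gap between the thresholds $1$ and $2$ provides the hysteresis. The sets $E_k$ are compact and, by (H1), form a locally finite family. So $\F_m$ and $\J_m$ are closed in $\Omega$, and the open set $\Omega\setminus\J_m$ lies in $\F_m$. Since the flow and jump maps are continuous, \eqref{e:hs} satisfies the hybrid basic conditions \cite[Ass.~6.5]{gst12} relative to the state space $\Omega\times\{0,1\}$. This is the regularity on which the robustness theory of \cite{gt06,gst12} rests.

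\section{Main Result}\label{s:main}
\begin{theorem}\label{t:main}
Let Assumptions~\ref{a:1}--\ref{a:2} hold and let $\Lc\subset\Omega$ be compact. There are an admissible law $\kappa_1$ on $\Omega$ and sets $\F_m,\J_m$, closed in $\Omega$, with $\F_m\cup\J_m=\Omega$ and $\J_0\cap\J_1=\emptyset$, such that \eqref{e:hs} has the following properties.
\begin{itemize}
\item[i)] Every maximal solution is defined for all $t\ge0$, stays in a compact subset of $\Omega\times\{0,1\}$, and jumps finitely many times.
\item[ii)] The set $\A\times\{0\}$ is stable, and every maximal solution converges to it.
\item[iii)] The input lies in $U$ and equals $\kappa_0(x)$ whenever $x\notin\N$.
\item[iv)] Every solution from $\Lc\times\{0,1\}$ jumps at most four times, so it is in the avoidance mode on at most two intervals.
\item[v)] If $U$ has nonempty interior and $\operatorname{rank}G\ge2$ on $\N$, every solution from $\Lc\times\{0\}$ jumps at most twice, and every solution from $\Lc\times\{1\}$ at most three times.
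\end{itemize}
\end{theorem}

Items iv) and v) count changes of mode. During one interval in mode $1$ the state may pass many obstacles and leave $\N$ many times, since $\kappa_1=\kappa_0$ outside $\N$.

\subsection{Proof of Theorem~\ref{t:main}}
We use the controller of Section~\ref{s:ctrl}. Item iii) holds because $\kappa_1$ is admissible. For the other items, define the \emph{level}
\[
\rho(x,m):=\min\{k\equiv m:\beta_k(x)>1\}\in\{0,1,2,\dots,\infty\}.
\]

\emph{The level drops at jumps.} Let $x\in\J_m$, and let $c(x)$ be the least $k$ with $\beta_k(x)\ge2$, which exists by (H1). By \eqref{e:sets}, no $k\le c(x)$ with $k\equiv m$ has $\beta_k(x)>1$. In particular $c(x)\equiv1-m$. Hence $x\notin\J_{1-m}$, which shows $\J_0\cap\J_1=\emptyset$, and
\begin{equation}\label{e:drop}
\rho(x,1-m)\le c(x)<\rho(x,m).
\end{equation}
If $x\in\Lc$, then $c(x)\le d$.

\emph{The level does not rise during flows.} Suppose a solution flows in mode $m$ on $[t_0,t_1)$, where $t_0<t_1\le\infty$. Let $k\equiv m$ be the least index such that $\beta_k(x(s))\ge1$ at some time $s\in[t_0,t_1)$, and fix such an $s$. Clearly $k\le\rho(x(t_0),m)$. At each $t\in[t_0,t_1)$ the state lies in some $E_{k'}$ with $k'\equiv m$, and $k'\ge k$ by minimality. Therefore
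\begin{equation}\label{e:low}
\beta_l(x(t))\le2\qquad\text{for all }l<k\text{ and }t\in[t_0,t_1).
\end{equation}
In particular, $k\le d$ if $x(t_0)\in\Lc$. If $k\ge1$, then \eqref{e:low} and (H2) show that $\beta_k(x(t))$ increases strictly from time $s$ on. If $k=0$, then (H3) gives $\beta_0(x(t))>1$ for $t>s$. In both cases $x(t)$ stays in the compact set $E_k$ on $[s,t_1)$. If $t_1<\infty$, the flow thus extends to $t_1$, and
\begin{equation}\label{e:flow}
\rho(x(t_1),m)\le k\le\rho(x(t_0),m).
\end{equation}
If $t_1=\infty$, then $k=0$, because for $k\ge1$ the function $\beta_k$ is bounded and $X_k\beta_k$ has a positive minimum on $E_k$.

\emph{Items i) and ii).} By \eqref{e:drop} and \eqref{e:flow}, a solution jumps finitely often. A maximal solution cannot have a bounded domain. Otherwise its last interval would be closed, as just shown, and its end point would lie either in $\J_m$ or in the open set $\Omega\setminus\J_m\subset\F_m$. In both cases it could be extended. So every maximal solution ends with an unbounded flow, for which $k=0$. It is then eventually in mode $0$ and in $E_0\subset\T$, so it converges to $\A\times\{0\}$ and stays in a compact set. A solution starting in mode $0$ near $\A$ has level $0$ by (H1), so it never jumps. Stability thus follows from Assumption~\ref{a:1}.

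\emph{Item iv).} Consider a solution from $\Lc\times\{0,1\}$. After its first jump or its first interval of flow, whichever comes first, its level is at most $d$. It therefore jumps at most $d+1\le4$ times. Since maximal solutions end in mode $0$, mode $1$ occurs on at most two intervals.

\emph{Item v).} For $x\in\N$ the set $f(x)+G(x)U$ is not contained in a line. Hence $(\Omega\cap\N)\setminus\T\subset\Rc$, by Assumption~\ref{a:2}. The $Z$-trajectory of a point of $\Sc$ would thus avoid both $\N$ and $\T$. All admissible fields agree with $Z$ along such a trajectory, so the point could not be steered to $\T$, contrary to Lemma~\ref{l:omega}. So $\Sc=\emptyset$, $d=2$, and there are at most three jumps. A maximal solution from mode $0$ jumps an even number of times, hence at most twice. \hfill$\square$

\section{Examples}\label{s:ex}
\subsection{Vehicles for which the domain is the whole free space}
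\begin{proposition}\label{p:global}
Let $M=\R^\nu\times M'$, $\Ob=\Ob_0\times M'$ and $\N=\N_0\times M'$. Here $\Ob_0\subset\R^\nu$ is compact with connected complement, and $\N_0$ is any open neighborhood of $\Ob_0$. Suppose that $\A$ is globally asymptotically stable for $Z$, with a continuous proper Lyapunov function $V\ge0$ that decreases strictly outside $\A$. Suppose also that, for every connected open $D\subset\R^\nu$, any point of $D\times M'$ can be driven to any other by a solution of \eqref{e:sys} inside $D\times M'$. Then $\Omega=\W$.
\end{proposition}

\emph{Proof.} Finitely many components $\N_1,\dots,\N_r$ of $\N_0$ meet $\Ob_0$, each in a compact set. The open sets $\N_0$ and $\R^\nu\setminus\Ob_0$ cover $\R^\nu$, and $H_1(\R^\nu)=0$. By the Mayer--Vietoris sequence, the map $H_0(\N_0\setminus\Ob_0)\to H_0(\N_0)\oplus H_0(\R^\nu\setminus\Ob_0)$ is injective. Hence each $D_i:=\N_i\setminus\Ob_0$ is connected.

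Let $v_i$ be the minimum of $V$ on $(\Ob_0\cap\N_i)\times M'$. Following $Z$ briefly from a minimizer gives a point $z_i\in\N_i\times M'$ with $V(z_i)<v_i$, so $z_i\in D_i\times M'$. Now follow $Z$ from any point of $\W$. If the first collision would occur in $\N_i\times M'$, stop just before it, move to $z_i$ inside $D_i\times M'$, and resume. The next collision can only occur in some $\N_j\times M'$ with $v_j<v_i$. After at most $r$ detours we obtain a feasible solution. \hfill$\square$

The obstacle $\Ob_0$ may be knotted or nonsmooth, and $\N_0$ may be arbitrarily thin. The proposition applies to chains of integrators $p^{(r)}=u$ in $\R^\nu$, $\nu\ge2$, with $U=\R^\nu$ and any stabilizing linear law. Item v) of Theorem~\ref{t:main} then holds.

It also applies to smooth driftless systems $\dot p=G(p)u$ on $\R^\nu$ with $U=\R^{n_u}$ that satisfy the Lie algebra rank condition, once a clock $\dot\theta=1$ on $M'=\mathbb S^1$ is appended. Indeed, Coron \cite{coron} gives a smooth time-periodic law that globally asymptotically stabilizes the origin, and a Lyapunov function exists by \cite{wilson69}. Controllability inside $D\times M'$ follows from the Chow--Rashevskii theorem and a rescaling of time.

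\subsection{Sharpness of Theorem~\ref{t:main}}
\begin{proposition}\label{p:sharp}
Call a controller \eqref{e:hs} \emph{valid} if $\kappa_1$ is admissible on $\Omega$, the sets $\F_m,\J_m$ are closed in $\Omega$ with $\F_m\cup\J_m=\Omega$, and items i)--ii) of Theorem~\ref{t:main} hold.
\begin{itemize}
\item[(a)] There are a planar problem with $Z(x)=-x$ and a compact $\Lc\subset\Omega$ for which every valid controller has a solution from $\Lc\times\{0\}$ with at least four jumps.
\item[(b)] There is a planar problem that satisfies Assumption~\ref{a:1} and has no valid controller.
\item[(c)] There is a problem in $\R^3$ with linear dynamics and $Z(x)=-x$ for which no valid controller has a bound on the number of jumps that is uniform over $\Omega$.
\end{itemize}
\end{proposition}

\emph{Proof.} In all cases $\A=\{0\}$ and $\kappa_0=0$, and $e_2$ is the second coordinate vector. For (a) and (b), consider
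\[
\dot x=(u_1-\alpha(x))\,x+\big(u_2a_+(x)-u_3a_-(x)\big)e_2,\qquad U=[-2,2]\times[0,2]^2,
\]
where $a_\pm\ge0$ is smooth and positive exactly on $\{x_1>3,\ x_1\pm x_2>0\}$. Let $\Ob=\{1\}\times[-1,1]$, $\N=\R^2$ and $\Lc=\{2\}\times[-4,4]$. On the invariant half-plane $x_1>0$, put $y=x_2/x_1$. The slope $y$ can change only where $x_1>3$. The open sectors $\{y>1\}$ and $\{y<-1\}$ are forward invariant for all inputs, and a safe solution must be in one of them when it reaches $x_1=1$. Moving outward, sideways and then inward shows that $\Lc\subset\Omega$, for both choices of $\alpha$ below.

For any smooth $\kappa_1$, there is $x^*\in\Lc$ whose trajectory under $\kappa_1$ meets neither sector. Otherwise the two sectors would split the segment $\Lc$ into two disjoint, nonempty, relatively open sets.

(a) Take $\alpha=1$, and suppose that a maximal solution from $(x^*,0)$ uses mode $1$ on at most one interval. Mode $0$ moves inward and preserves $y$. So the arc in mode $1$ starts on the segment from $x^*$ to the origin and must reach a sector. It is radial while $x_1\le3$, so it first passes through $x^*$. This contradicts the choice of $x^*$. Mode $1$ is therefore used twice, and the solution ends in mode $0$, which makes four jumps.

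(b) Take $\alpha\ge0$ smooth and positive exactly on $\{\|x\|<1/2\}$. Mode $0$ now freezes the state where $x_1\ge1$. A solution from $x^*$ follows the trajectory of $\kappa_1$ there, so it can never pass $x_1=1$ safely.

(c) Take $\dot x=-x+ue_2$ with $U=\R$. On $x_1>0$ use the coordinates $s=\log x_1$, $y=x_2/x_1$, $z=x_3/x_1$, so that $\dot s=-1$, $\dot y=e^{-s}u$ and $\dot z=0$.

We define generations of open axis-parallel squares in the $(y,z)$-plane, starting from $(-1,1)^2$ in generation $0$. For a square $B$, let $\ell_B$ be its closed midline parallel to the $y$-axis, and $B'$ the concentric closed square of half the size. The children of $B$ are squares with pairwise disjoint closures in $B\setminus\ell_B$. They accumulate only on $\ell_B$, and every open set that meets $\ell_B$ contains one of them. Finite rows of ever smaller and denser squares approaching $\ell_B$ have these properties. With $B$ ranging over the squares of generation $k$, and $k\ge0$, set
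\[
\N=\bigcup\,(k,k+1)\times B,\qquad \Ob=\overline{\bigcup\,\{k\}\times B'} .
\]
Then $\Ob$ meets $[k,k+1]\times\overline B$ exactly in $\{k\}\times B'$. By induction on $k$, the rest of this box lies in $\Omega$. Admissible laws vanish on its side $[k,k+1]\times\partial B$, so no solution crosses that side.

Fix a valid controller, a square $B$ of generation $k$, and a mode $m$. Let $\Phi_m(B)$ be the open set of $b\in B$ such that the trajectory of $(k+1,b)$ under $\kappa_m$ meets $\Omega\setminus\F_m$ while $s>k$. This set meets $\ell_B$. Otherwise, by item i), every such trajectory from $\{k+1\}\times\ell_B$ would reach $s=k$ outside $B'$. That would give a continuous map from $\ell_B$ to $\ell_B\setminus B'$ fixing both end points, which is impossible. Hence $\Phi_m(B)$ contains a child of $B$.

Choose nested squares $B_k$ of generation $k$ with $B_{k+1}\subset\Phi_{k\bmod2}(B_k)$. A solution from $\{K+1\}\times B_K$ passes through $\{k+1\}\times B_{k+1}$ for every $k<K$. It cannot traverse $k\le s\le k+1$ entirely in mode $k\bmod2$. So its number of jumps tends to infinity with $K$. \hfill$\square$

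\appendix
\subsubsection{Proof of Lemma~\ref{l:bump}}
Multiplying $Y$ by a positive smooth function changes neither its orbits nor the claim, so we may assume that $Y$ is complete. By compactness, there are $\tau>0$ and a bump $b$ supported in $P$ such that
\[
g(x):=\int_0^\tau e^{-t}\,b(\varphi^Y_t(x))\,dt
\]
is positive on $C$. Scale $b$ so that $g>2$ on $C$. The function $g$ is a bump, and integration by parts gives $Yg=g-b+e^{-\tau}b\circ\varphi^Y_\tau$. Thus $Yg\ge g$ outside $P$.

\subsubsection{Proof of Lemma~\ref{l:chain}}
Given $x$, take a path steering it to $P$. Apply Lemma~\ref{l:bump} to its arcs in reverse order. For each arc, the compact set is its initial point. The open set is $P$ for the last arc, and otherwise it is $\{g>2\}$ for the bump $g$ just constructed. This gives a finite list with the required inequalities, whose last bump exceeds $2$ near $x$. Countably many of these neighborhoods cover the manifold. Concatenate the corresponding lists, appending zero functions if the result is finite.

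\subsubsection{Proof of Lemma~\ref{l:sard}}
The set $\Sigma$ is covered by countably many submanifolds of dimension $\dim\Theta-1$. Their smooth images in $\Theta$ have measure zero.

\subsubsection{Proof of Lemma~\ref{l:omega}}
Let $x(\cdot)$ be feasible, with input $u(\cdot)$ and compact set $K\subset\N$, and choose $\tau$ with $x(\tau)\in\T$. Take a smooth $\chi:M\to[0,1]$ equal to $1$ on $K$ and to $0$ outside $\N$. For $v\in U$, the law $\kappa^v:=\kappa_0+\chi\,(v-\kappa_0)$ is admissible, and $\dot x=f(x)+G(x)\kappa^{u(t)}(x)$. Approximate $u$ in $L^1([0,\tau])$ by uniformly bounded, piecewise constant, $U$-valued functions. By Gronwall's inequality the corresponding solutions converge uniformly to $x(\cdot)$. So one of them stays in $\W$ and ends in $\T$.

Conversely, consider a path that steers a point to $\T$ within $\W$. Let $\kappa$ be the law of one of its arcs, and let $K$ be a compact neighborhood of that arc in the domain of $\kappa$. For $\eta>0$, the set $\{x\in K:\|\kappa(x)-\kappa_0(x)\|\ge\eta\}$ is a compact subset of $\N$. Take $\chi$ as above, equal to $1$ on this set and compactly supported in $\N$. Then $\kappa_0+\chi\,(\kappa-\kappa_0)$ is within $\eta$ of $\kappa$ on $K$. For small $\eta$, the path generated by these modified laws still stays in $\W$ and ends in $\T$. Continuing it with $\kappa_0$ gives a feasible solution. The remaining claims follow from the equivalence.

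\subsubsection{Proof of Lemma~\ref{l:generic}}
Embed $\Omega$ as a bounded submanifold of a Euclidean space, and let $\Pi$ be the space of polynomials of degree at most $2n+1$ on that space. The values and differentials of an element of $\Pi$ at any $n+1$ distinct points $z_0,\dots,z_n$ can be prescribed freely. To see this, use affine multiples of the products $\prod_{j\ne i}\|x-z_j\|^2$. We refer to this fact as \emph{interpolation}.

By Lemmas~\ref{l:chain} and \ref{l:omega}, there are admissible fields $Y_k^0$ and bumps $g_k$ as in Lemma~\ref{l:chain}, with $P=\T$. Choose $u_1,\dots,u_q\in U$ with the same affine hull as $U$, and a smooth $\chi:M\to[0,1]$ that is positive exactly on $\N$. The fields $H_j:=(1-\chi)Z+\chi\,(f+Gu_j)$ are admissible, and at each point of $\Rc$ one of them is linearly independent of $Z$. Set
\[
Y_k:=Y_k^0+\sum_{j=1}^q\theta_{kj}\,(H_j-Y_k^0),\qquad h_k:=g_k-\tfrac34+w_k .
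\]
Here $\theta_k=(\theta_{kj})_j$ ranges over a nonempty open set $\Theta_k\subset\Pi^q$ whose elements satisfy $0<\theta_{kj}<1/q$ on $\Omega$. The polynomial $w_k$ ranges over an open ball about $0$ in $\Pi$ whose elements satisfy $|w_k|\le1/4$ on $\Omega$. We take both sets so close to $0$ that $Y_kh_k>0$ on the compact set $\{g_k\ge1/2,\ g_l\le2\ \forall l<k\}\setminus\T$. Since $\{h_k\ge0\}\subset\{g_k\ge1/2\}$ and $\{g_k>2\}\subset\{h_k>1\}$, every choice of parameters gives a patch system.

\emph{Property (G1).} Fix $k$ and rationals $t_0,\dots,t_n$. Let $E$ be the open set of $y\in\Omega$ for which the points $y_i:=\varphi^Z_{t_i}(y)$ are defined, distinct and in $\Rc$. Let $\Sigma\subset E\times\Theta_k$ be the set where $Y_k(y_i)$ is a multiple of $Z(y_i)$ for all $i$.

Take a point of $\Sigma$. Near each $y_i$, choose a smooth one-form $\omega_i$ that annihilates $Z$ and does not annihilate all the $H_j(y_i)$. Locally, $\Sigma$ lies in the common zero set of the $n+1$ functions $\omega_i(Y_k(y_i))$. The $i$-th function is affine in $\theta_k(y_i)\in\R^q$. It vanishes at the given point and is nonzero at some coordinate unit vector, so it is not constant in $\theta_k(y_i)$. By interpolation, the $n+1$ functions form a submersion there.

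By Lemma~\ref{l:sard}, almost every $\theta_k$ is outside the projection of $\Sigma$, for all rational tuples at once. Every $Z$-arc contains $n+1$ distinct points at rational times from its initial point, so such a $\theta_k$ gives (G1). We fix the fields $Y_k$ in this way.

Now give the sequence $(w_k)$ the product of the normalized Lebesgue measures on the balls. It suffices to show that (G2) and (G3) hold almost surely.

\emph{Property (G2).} Fix $k$ and rationals $t_0,\dots,t_n$. Where the points $y_i$ are defined and distinct, the map $(y,w_k)\mapsto(h_k(y_i))_{i=0}^n$ is a submersion, by interpolation. Apply Lemma~\ref{l:sard} and take a countable union.

\emph{Property (G3).} Fix the rationals $t_i$, an itinerary $k_0>\dots>k_r$ and a type of failure. There are countably many such choices. For $y\in\Omega$ and real numbers $\tau_{ij}$, $0\le i\le n$, $0\le j\le r$, put
\[
z_{i,0}:=\varphi^Z_{t_i}(y),\qquad z_{i,j+1}:=\varphi^{Y_{k_j}}_{\tau_{ij}}(z_{i,j}).
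\]
These points do not depend on $(w_k)$. Let $E$ be the open set of $(y,\tau)$ for which they are all defined, the points $z_{0,j},\dots,z_{n,j}$ are distinct for each $j=1,\dots,r+1$, and $Y_{k_r}(z_{i,r+1})\ne0$ for all $i$. Its dimension is $e=n+(n+1)(r+1)$. For each $i$, consider the $r$ equations
\begin{equation}\label{e:cross}
h_{k_j}(z_{i,j})=0,\qquad j=1,\dots,r,
\end{equation}
and, according to the type of failure, the two equations
\begin{equation}\label{e:fail}
h_l(z_{i,r+1})=Y_{k_r}h_l(z_{i,r+1})=0\qquad\text{or}\qquad h_l(z_{i,r+1})=h_{l'}(z_{i,r+1})=0 .
\end{equation}
In total there are $(n+1)(r+2)=e+1$ equations. The indices $k_1,\dots,k_r,l$, and $l'$ if present, are all different. Each of the corresponding polynomials $w_k$ enters only through its values at $n+1$ distinct points, and possibly its derivatives there along nonzero vectors. By interpolation, the equations define a submersion in the variables $(y,\tau,w_1,\dots,w_{k_0})$. By Lemma~\ref{l:sard}, they almost surely have no solution in $E$.

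Suppose that the configuration excluded in (G3) occurs, and let $\tau_{ij}$ be the durations of the legs. Then \eqref{e:cross} and \eqref{e:fail} hold, and we check that $(y,\tau)\in E$. We have $Y_{k_r}(z_{i,r+1})\neq0$ by (P2), and the points $z_{i,1}$ are distinct by hypothesis. For $j\ge1$, the function $h_{k_j}$ vanishes at $z_{i,j}$ and is positive on the rest of that leg. So $z_{i,j}$ is the first zero of $h_{k_j}$ on the backward $Y_{k_j}$-orbit of $z_{i,j+1}$, and it is determined by $z_{i,j+1}$. By induction on $j$, the points $z_{i,j+1}$ are distinct as well. Hence the configuration almost surely does not occur.

\subsubsection{Proof of Lemma~\ref{l:kick}}
Suppose that the trajectory does not meet $\T$. Then it contains a compact $Z$-arc in $\Rc$. By (P1), this arc is covered by the sets $\{h_k>1\}$ with $k\le\bar k$, for some $\bar k$. Applying (G2) to $h_1,\dots,h_{\bar k}$ in turn gives a subarc on which none of them vanishes. This subarc lies in a single cell $Q_k$. By (G1), it contains a point $y$ where $Y_k$ and $Z$ are linearly independent. For small $\eta>0$, the points $y_t:=\varphi^Z_t(y)$, $0\le t\le\eta$, lie in $Q_k\setminus\T$.

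Assume that the ideal trajectories of all these points fail. We claim that, for small $\eta$, their first legs end at distinct points. If two of these legs end at the same point, one contains the other. Then $y_{t'}=\varphi^{Y_k}_s(y_t)$ along a piece of trajectory in $Q_k\setminus\T$. By (P2), $Y_kh_k\ge c>0$ on that set, so
\[
0\le s\le\big(h_k(y_{t'})-h_k(y_t)\big)/c=O(\eta).
\]
The map $(s,t)\mapsto\varphi^{Y_k}_s(y_t)$ is an immersion at $(0,0)$, hence injective near it. For small $\eta$ this forces $t=t'$, which proves the claim.

Only finitely many itineraries start with $k$, and each allows finitely many types of failure. So $n+1$ rational times in $[0,\eta]$ give the same itinerary and the same type. This contradicts (G3).

\subsubsection{Proof of Lemma~\ref{l:track}}
Let $z:[0,\tau]\to\Omega$ be the given part of the ideal trajectory. Take any points $y_\mu\to y$ and any sequences $\varepsilon^\mu$ whose entries of index $k_0,\dots,k_r$ tend to $0$. Let $\xi_\mu$ be the $X^{\varepsilon^\mu}$-trajectory of $y_\mu$. It suffices to show that $\xi_\mu(t)\to z(t)$ whenever $z(t)$ is regular.

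By \eqref{e:X}, on any compact subset of $Q_{k_j}$ we have $X^{\varepsilon^\mu}=Y_{k_j}$ for large $\mu$. So convergence propagates along the regular part of each leg.

Consider a crossing from $Q_k$ to $Q_l$ at $p=z(t_*)$. On a small compact neighborhood $K$ of $p$, the functions $h_k$, $Y_kh_l$ and $Y_lh_l$ are at least some $c>0$, and $h_i<0$ for all $i<k$ with $i\ne l$. For large $\mu$ we thus have, on $K$,
\[
X^{\varepsilon^\mu}=\lambda_lY_l+(1-\lambda_l)Y_k,\qquad X^{\varepsilon^\mu}h_l\ge c .
\]
Starting from a fixed time shortly before $t_*$, the curve $\xi_\mu$ follows $Y_k$ until it meets $\{h_l=0\}$. By transversality, the time and the point of this meeting converge to $t_*$ and $p$. The curve then reaches $\{h_l=\varepsilon^\mu_l\}$ within time $\varepsilon^\mu_l/c$, at bounded speed, and afterwards follows $Y_l$ while it stays in $K$. Hence $\xi_\mu(t)\to z(t)$ for $t$ slightly larger than $t_*$. Induction over the crossings completes the proof.

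\subsubsection{Proof of Lemma~\ref{l:exit}}
Fix a Riemannian metric. For an admissible field $Y$, put $a_Y:=\langle Y,Z\rangle/\|Z\|^2$ where $Z\ne0$. The fields $Y$ and $a_YZ$ agree on the closed set $\Sc$, and trajectories of $a_YZ$ run along $Z$-orbits with $a_Y$ of constant sign. Uniqueness of solutions then gives two facts:
\begin{itemize}
\item if $x\in\Sc$ and $a_Y(x)>0$, the $Y$-trajectory of $x$ stays in $\Sc$, with $a_Y>0$;
\item if a whole $Z$-orbit, backward and forward, lies in $\Sc$, then $Y$-trajectories starting on it stay on it.
\end{itemize}

\emph{Step 1: if $x\in\Sc$, $h_k(x)\ge0$ and $h_l(x)<1$ for all $l<k$, then $a_{Y_k}(x)<0$.}
By (P2), $a_{Y_k}(x)\ne0$. Suppose that it is positive, with $k$ minimal among all such pairs $(x,k)$. The $Y_k$-trajectory of $x$ stays in $\Sc$, hence outside $\T$. By (P2) and the compactness of $P_k$, there is a first positive time at which $h_l=1$ for some $l<k$. Let $p$ be the point reached, and take the least such $l$. Then $Y_kh_l(p)\ge0$, so $Zh_l(p)\ge0$. Also $h_i(p)<1$ for $i<l$, so (P2) gives $a_{Y_l}(p)\,Zh_l(p)=Y_lh_l(p)>0$. Thus $a_{Y_l}(p)>0$, contrary to the minimality of $k$.

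\emph{Step 2: a neighborhood of the way out.}
By compactness, it suffices to prove the lemma for some neighborhood of each point $x$. This is trivial if $x\notin\Sc$, so let $x\in\Sc$ and put $\gamma(s):=\varphi^Z_s(x)$. By the second fact above and Lemma~\ref{l:omega}, $\gamma$ is not contained in $\Sc$. Since $\Sc$ is closed and forward invariant, there is $s_*\le0$ in the open domain of $\gamma$ such that $\gamma(s)\in\Sc$ exactly when $s\ge s_*$. Let $\Gamma:=\gamma([s_*,0])$.

In \eqref{e:X}, the weight of $Y_k$ vanishes outside $\Lambda_k:=\{h_k\ge0,\ h_l\le1/2\ \forall l<k\}$. These sets are compact and form a locally finite family, and $a_{Y_k}<0$ on $\Lambda_k\cap\Gamma$ by Step~1. So there are $c>0$ and an open set $V\supset\Gamma$, with compact closure in $\Omega\cap\{Z\ne0\}$, such that $a_{Y_k}\le-c$ on $\Lambda_k\cap\overline V$ for all $k$. Consequently, on $\overline V$,
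\begin{equation}\label{e:cone}
-C\le a_{X^\varepsilon}\le-c,\qquad\|X^\varepsilon-a_{X^\varepsilon}Z\|\le\delta,
\end{equation}
where the constant $C$ and the function $\delta$ do not depend on $\varepsilon$. Namely, $\delta$ is the maximum of $\|Y_k-a_{Y_k}Z\|$ over the finitely many $k$ for which $\Lambda_k$ meets $\overline V$. It is continuous and vanishes on $\Sc$.

\emph{Step 3: uniform exit.}
Suppose that the claim fails at $x$. Then there are $x_\mu\to x$ and $\varepsilon^\mu$ such that the $X^{\varepsilon^\mu}$-trajectory of $x_\mu$ misses the compact set of points of $\overline V$ at distance at least $1/\mu$ from $\Sc\cap\overline V$. Stop it at time $\tau:=1+|s_*|/c$, or earlier if it reaches $\partial V$.

Along a subsequence, the stopping times converge to some $\tau'$, the curves converge uniformly to a curve $\xi:[0,\tau']\to\Sc$, and the coefficients $a_{X^{\varepsilon^\mu}}$ along them converge weakly to a bounded function $a\le-c$. By \eqref{e:cone}, $\dot\xi=a(t)Z(\xi)$ and $\xi(0)=x$. Hence $\xi(t)=\gamma\big(\int_0^ta\big)$. Because $\xi$ stays in $\Sc$, the integral never falls below $s_*$. Therefore $\tau'\le|s_*|/c<\tau$ and $\xi(\tau')\in\Gamma\subset V$. But $\tau'<\tau$ means that the curves were eventually stopped on $\partial V$, so $\xi(\tau')\in\partial V$. This is a contradiction.

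\subsubsection{Proof of Lemma~\ref{l:three}}
Let $j\ge0$, let $K\subset\Omega$ be compact, and let $V\supset\T\cup P_1\cup\dots\cup P_j$ be open. We claim that $(X^\varepsilon,Z,X^\varepsilon)$ steers all of $K$ to $V$, provided that finitely many entries $\varepsilon_k$, all with $k>j$, are small enough.

By Lemma~\ref{l:exit}, the first arc leads to a compact set $K'\subset\Omega\setminus\Sc$ that does not depend on $\varepsilon$. If $\Sc=\emptyset$, we omit this arc and take $K'=K$. Let $x\in K'$. If its $Z$-trajectory meets $V$, then $Z$ alone steers a neighborhood of $x$ to $V$.

Otherwise, by Lemma~\ref{l:kick}, that trajectory contains a successful point $y\notin V$. The ideal trajectory of $y$ reaches a regular point of $V$ after visiting only cells of index greater than $j$. Indeed, either it ends in $\T$ without visiting other cells, or it lies in $V$ just before its first crossing into a cell of index at most $j$. By Lemma~\ref{l:track}, $(Z,X^\varepsilon)$ steers a fixed neighborhood of $x$ to $V$ when the corresponding entries of $\varepsilon$ are small. A finite subcover of $K'$ proves the claim.

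Choose compact sets $\Lc\subset K_1\subset K_2\subset\cdots$ in $\Omega$ such that the interior $K_j^\circ$ contains $P_1\cup\dots\cup P_j$. They cover $\Omega$. Apply the claim to $(j,K,V)=(0,K_1,\T)$ and to $(j,K_{j+1},\T\cup K_j^\circ)$ for every $j\ge1$. The entry $\varepsilon_k$ is constrained only by the finitely many applications with $j<k$, so one sequence $\varepsilon$ satisfies them all. The case $j=0$ gives the assertions about $\Lc$. Induction on $j$ shows that $\{Z,X^\varepsilon\}$ steers each $K_j$ to $\T$.

\subsubsection{Proof of Lemma~\ref{l:beta}}
Let $V_0:=\T$, and let $V_k$ be the open set of points whose $X_k$-trajectories meet $V_{k-1}$. By Lemma~\ref{l:three}, $C_d:=\Lc\subset V_d$. For $k=d,\dots,1$, compactness of $C_k$ gives a compact set $C_{k-1}\subset V_{k-1}$ that is met by the $X_k$-trajectory of every point of $C_k$.

Let $P$ be an open neighborhood of $\A$ with compact closure in $\T$. Apply Lemma~\ref{l:bump} on the manifold $\T$ to $Z$, $P$ and $C_0\cup\overline P$, and extend the result by zero. This gives $\beta_0$, which satisfies (H3) because $\{\beta_0=1\}$ does not meet $P$. For $k=1,\dots,d$, obtain $\beta_k$ from Lemma~\ref{l:bump} applied to $X_k$, $\{\beta_{k-1}>2\}$ and $C_k$.

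Finally, by Lemma~\ref{l:three} and the definition of $\T$, the family $\{Z,X\}$ steers every point of $\Omega$ to $\{\beta_0>2\}$. Append the bumps that Lemma~\ref{l:chain} provides for this open set. Insert zero functions where needed, so that the bumps attached to $Z$ have even indices and those attached to $X$ have odd indices. Then (H1) and (H2) hold.

\end{document}
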